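# Choosing the Best Set of Rules when Attributes May Be Missing

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Rule induction algorithms return rules which are individually good. Smyth and Goodman conjectured that finding the $K$ rules which are collectively best is intractable. We study this problem for rule bases which add the weights of the rules that fire, are scored by a convex loss, and are applied to cases where each attribute is missing independently with a fixed probability $\eta>0$. The database is arbitrary. For first-order rules under the quadratic or exponential loss, a polynomial-time algorithm finds $\lceil K/\eta\rceil$ rules which are as good as the best $K$, up to an arbitrarily small additive tolerance. Assuming P $\neq$ NP, we prove three further facts. The factor $1/\eta$ cannot be lowered for any nonnegative convex loss with negative slope and positive curvature at the origin. For the logistic loss, which yields the Shannon measure, no constant multiple of $K$ first-order rules can be efficiently guaranteed any constant fraction of the optimum. For rules of order at most $k$ under the quadratic loss, the required factor lies between $((1-\eta)/\eta)^k$ and $2(8/\eta)^k$.**

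*Index Terms*—**Approximation algorithms, dropout, expert systems, J-measure, missing attributes, rule induction, subset selection.**

## I. A Statement of the Problem

Suppose that a hospital wishes to turn its archive of completed case records into a small diagnostic rule base. A new patient will arrive with some test results unavailable, and the system must reason from whichever rules can fire. Which $K$ rules should it contain?

The ITRULE algorithm of Smyth and Goodman [1] ranks rules by an information measure, the J-measure, and keeps the top $K$. Its authors pointed out that this ignores how the rules work together. Two highly ranked rules may say the same thing, while two poorly ranked rules may be decisive in combination. They conjectured that optimizing the set as a whole is intractable, and left open how a set should be scored. In the same paper they named tolerance of missing attributes as a main reason to prefer rules to trees.

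We will show that these two remarks are connected. Let each attribute be missing independently with probability $\eta$, and let the rule base add up the weights of the rules which fire. The conjecture then holds for a broad class of convex scores. For two classical scores, however, the difficulty has an exact and modest price. For first-order rules, $K/\eta$ efficiently chosen rules match the best $K$ on every database, and no smaller multiple can be guaranteed unless P $=$ NP. For the Shannon score, the direct extension of the J-measure, no constant multiple suffices.

Section II reviews earlier work. Section III defines the goodness of a rule set, and Section IV gives an example. Sections V and VI develop the algorithm, including its extension to longer rules under the quadratic score. Section VII treats its running time and the lower bounds. The longer proofs are in the Appendix.

## II. Background on the Selection of Rule Sets

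Adding the weights of the rules which fire is a standard method of inference. It is used with weights of evidence in [2], with the exponential loss in [3], and with the quadratic loss in [4]. Choosing the rules is then a subset selection problem.

When nothing is missing, subset selection for least squares is NP-hard [5] and hard to approximate [6]. Selecting attributes by a corrected mutual information score is also NP-hard [7]. Positive results restrict either the data or the model. They assume conditional independence [8], bounded tree-width [9], or bounds on the curvature of the objective along sparse directions [10]–[12].

Random deletion of inputs is known in machine learning as dropout. The expected quadratic and exponential losses under deletion have closed forms [13], and the former is a ridge regression [14]. For first-order rules and the quadratic loss, the greedy analysis of Das and Kempe [10] therefore gives a fraction $1-e^{-\eta L}$ of the optimum with $LK$ rules. Axiotis and Sviridenko [12] reach the optimum with $L$ proportional to a restricted condition number. In this one case, then, an upper bound of order $1/\eta$ is essentially known. Our contribution to it is the exact constant and the matching lower bound.

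These analyses do not cover our other cases. The exponential loss has no uniform curvature bounds. For longer rules the smallest restricted eigenvalue can tend to zero despite the deletions, since a rule can be imitated by averaging many of its specializations.

We borrow three tools. Convex relaxation followed by randomized rounding was applied to sparse ridge regression in [15], [16]. Determinantal sampling with prescribed inclusion probabilities is studied in [17]. The many-prover agreement argument in our reduction follows Feige [18].

## III. The Goodness of a Rule Set

The database has $M$ complete records on $n$ discrete attributes. We are given a list of *conclusions*, each an attribute-value pair which holds for some but not all records. A list of one conclusion gives classification, and the full list gives generalized rule induction in the sense of [1].

A *candidate rule* $r$ has the form "if $y$ then $x$." Here $x$ is a conclusion, and $y$ is a conjunction of between 1 and $k$ attribute-value pairs on distinct attributes other than that of $x$. We require that $y$ hold for some record, and we write $y$ also for its indicator. The order bound $k$ is fixed, so the number $N$ of candidates is polynomial.

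Draw a record uniformly, and independently draw bits $\omega_1,\ldots,\omega_n$, each equal to 1 with probability $q=1-\eta$. Attribute $i$ is available when $\omega_i=1$. A rule fires when its conditions are true and available, so its firing indicator is

$$F_r=y_r\prod_{i\in y_r}\omega_i .$$

Let $\sigma_x$ be $+1$ if the record satisfies $x$ and $-1$ otherwise. For a set $R$ of candidates, let $R_x$ be those with conclusion $x$. Given weights $w_r$, offsets $b_x$, and a loss function $\ell$, the *risk* is

$$\sum_x E\,\ell(\sigma_x s_x),\qquad s_x=b_x+\sum_{r\in R_x}w_rF_r . \tag{1}$$

Let $\mathcal L(R)$ be the infimum of (1) over all real weights and offsets. We define the *goodness* of $R$, and its optimum, by

$$G(R)=\mathcal L(\emptyset)-\mathcal L(R),\qquad G^*(K)=\max_{|R|\le K}G(R).$$

We call $\ell$ *admissible* if it is convex and nonnegative on the real line, and

$$\ell(t)=\ell(0)-t+\tfrac12t^2+o(t^2)\quad\text{as }t\to0 . \tag{2}$$

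Any nonnegative convex loss with $\ell'(0)<0<\ell''(0)$ takes this form after rescaling. Three admissible losses are shown in Table I. Logarithms are natural.

TABLE I

| loss | $\ell(t)$ | least risk for an event of probability $p$ |
|---|---|---|
| logistic | $\log(1+e^{-2t})$ | the binary entropy of $p$ |
| quadratic | $\frac12(1-t)^2$ | the Gini index $2p(1-p)$ |
| exponential | $e^{-t}$ | the index $2\sqrt{p(1-p)}$ of [19] |

The logistic loss extends the J-measure. When $\eta=0$, the goodness of one rule is the mutual information $J(X;y)+J(X;\bar y)$, where $X$ is the indicator of its conclusion. If rules with a common conclusion have left-hand sides which partition the records, their goodness is the sum of their J-measures.

## IV. Properties of the Measure: An Example

Consider the database in Table II, with two rules whose left-hand sides are $A_1=1$ and $A_2=1$. We use the quadratic loss, hold the offset at zero for simplicity, and count in units of $1/M$.

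TABLE II

| $A_1$ | $A_2$ | $\sigma$ | number of records |
|---|---|---|---|
| 1 | 0 | $+1$ | 1 |
| 0 | 1 | $-1$ | 1 |
| 1 | 1 | $+1$ | $W$ |
| 1 | 1 | $-1$ | $W$ |

Either rule alone reduces the risk by $q/(2+4W)$. The pair, with weights $w$ and $-w$, reduces it by $2qw-q(1+2W\eta)w^2$, whose maximum is $q/(1+2W\eta)$. The pair is thus worth

$$\frac{1+2W}{1+2W\eta}$$

times the sum of its members. When $\eta=0$ this is unbounded, because the two rules cancel exactly on the uninformative records. When $\eta>0$ the cancellation sometimes fails, and the ratio stays below $1/\eta$. We will see that the same number governs the computational problem.

## V. The Basis for the Algorithm: Fractional Rules

We allow each candidate $r$ to be present to an extent $z_r\in[0,1]$, and extend the risk to a convex function $\Psi$. Let $0<\eta<1$ and $\kappa=\eta/q$. There are three cases. In each we display the term for one conclusion, and $\Psi$ is the sum of these terms over the conclusions.

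*Case i) First order, quadratic loss:* The first-order rules for one conclusion which are true of a given record involve distinct attributes. They therefore fire independently. With $m_r=z_rw_r$, put

$$\Psi=\tfrac12E\Big(\sigma-b-q\sum_r m_ry_r\Big)^2+\tfrac12q\eta\sum_r p(y_r)\frac{m_r^2}{z_r}. \tag{3}$$

*Case ii) First order, exponential loss:* Let $\psi(t)=\log(\eta+qe^{-t})$, which is convex with $\psi(0)=0$. Again with $m_r=z_rw_r$, put

$$\Psi=E\exp\Big(-\sigma b+\sum_r y_r\,z_r\,\psi(\sigma m_r/z_r)\Big). \tag{4}$$

In both cases $z_r=0$ requires $m_r=0$, and the corresponding term is zero.

*Case iii) Order at most $k$, quadratic loss:* Index the candidates by their left-hand sides, and write $y'\supseteq y$ when $y'$ contains all the conditions of $y$. Define functions of the record by

$$f_y=q^{|y|}w_y\,y,\qquad g_y=\sum_{y'\supseteq y}f_{y'},\qquad g_\emptyset=\sum_y f_y .$$

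The variables $\zeta_i=\omega_i/q-1$ are independent, with mean 0 and variance $\kappa$. Expanding the products gives

$$s=b+g_\emptyset+\sum_y g_y\prod_{i\in y}\zeta_i .$$

For a given record, the conjunctions with $g_y\ne0$ are true of that record, so they have distinct attribute sets. The terms are therefore orthogonal. Writing $\|f\|^2=Ef^2$, we obtain

$$E(\sigma-s)^2=\|\sigma-b-g_\emptyset\|^2+\sum_y\kappa^{|y|}\|g_y\|^2 . \tag{5}$$

We put

$$\Psi=\tfrac12\|\sigma-b-g_\emptyset\|^2+\tfrac12\sum_y\kappa^{|y|}\frac{\|g_y\|^2}{z_y}, \tag{6}$$

where $z_y=0$ requires $g_y=0$.

If $f$ is convex then so is $(m,z)\mapsto zf(m/z)$. Hence (3) and (4) are convex in $(b,m,z)$, and (6) is convex in $(b,w,z)$.

Every actual rule base gives a point at which $\Psi$ equals its risk. In cases i) and ii), set $z=1$ on its $K$ rules and $z=0$ elsewhere. In case iii), set $z=1$ on its rules and their generalizations, of which there are at most $2^kK$.

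Conversely, fractional rules can be converted to actual rules with no loss of goodness.

*Theorem 1 (Rounding):* Let $0<\eta<1$. Put $\lambda=1/\eta$ in cases i) and ii), and $\lambda=2^{2k+1}\eta^{-k}$ in case iii). Consider any point with $\lambda\sum_r z_r\le B$, where $B$ is a positive integer. There are weights $w'_r$ and a random set $S$ of at most $B$ candidates whose expected risk, with these weights and the same offsets, is at most $\Psi$.

The proof appears in Appendix A.

## VI. The SETRULE Algorithm

The algorithm takes a database, a number $B$ of rules, and a tolerance $\delta>0$. It has three steps:

i) minimize $\Psi$, to within $\delta/2$, subject to $\sum_r z_r\le B/\lambda$;

ii) form the weights and the sampling distribution of Theorem 1;

iii) decide on each candidate in turn, including or excluding it so that the conditional expected risk does not increase.

*Theorem 2:* Fix $k$ and a rational $\eta\in(0,1)$. For every database and list of conclusions, SETRULE runs in time polynomial in the input size and $\log(1/\delta)$. It returns a set $R$ of at most $B$ candidates which satisfies the following for all $K\ge1$ simultaneously. For first-order rules under the quadratic or exponential loss,

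$$G(R)\ \ge\ \min\Big\{1,\ \frac{\eta B}{K}\Big\}\,G^*(K)-\delta . \tag{7}$$

For rules of order at most $k$ under the quadratic loss,

$$G(R)\ \ge\ \min\Big\{1,\ \frac{(\eta/8)^kB}{2K}\Big\}\,G^*(K)-\delta . \tag{8}$$

*Proof:* Let $K'=K$ in cases i) and ii), and $K'=2^kK$ in case iii). Let $c=\min\{1,B/(\lambda K')\}$. Take $c$ times the point of any $K$-rule base plus $1-c$ times the point of the optimal empty rule base. This point is feasible in step i). By convexity, the infimum of $\Psi$ is at most $\mathcal L(\emptyset)-cG^*(K)$. Theorem 1 and step iii) then give (7) and (8). The running time is verified in the next section. ∎

For example, suppose one attribute in five is missing. Under either loss in (7), $5K$ first-order rules then match the best $K$, and $K$ rules attain a fifth of their goodness. No condition is placed on the dependence among attributes, the rarity of their values, the weights, or the number of rules per conclusion.

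Cases i) and ii) use only the fact that the true rules fire independently. Thus (7) also holds for any explicit list of rules, of any order, if each rule is dropped independently with probability $\eta$.

## VII. On the Complexity of Finding the Best Set

We first verify the running time. We may assume $B\le N$. For step i) we need bounds on the rule bases used in the proof of Theorem 2.

Under the quadratic loss an optimal rule base has risk at most $1/2$ per conclusion. By (5) and the inversion formula (12) below, its weights and offsets are polynomially bounded.

Under the exponential loss, truncating a weight to $[-w_{\max},w_{\max}]$ multiplies the risk by at most $1+e^{-w_{\max}}/\eta$. So $w_{\max}=O(\log(N/\delta))$ costs at most $\delta/4$. The risk for one conclusion is then $P_+e^{-b}+P_-e^{b}$, with $\eta^N/M\le P_\pm\le e^{Nw_{\max}}$, and the best offset is polynomially bounded.

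We may therefore bound the offsets and impose $|m_r|\le w_{\max}z_r$, or $\|g_y\|\le w_{\max}z_y$ in case iii), with $w_{\max}$ polynomial. On this convex body $\Psi$ is at most exponential in a polynomial, and the ellipsoid method [20] performs step i) in polynomial time.

For step iii), the risk of $S$ is a linear combination of polynomially many products $\prod_{r\in S}t_r$. This is immediate for the exponential loss. The quadratic risk has degree two in the indicators of $r\notin S$, and their products have this form with $t_r\in\{0,1\}$. The expectation of each product is the determinant in (11) below. To restrict it to the decisions already made, set $t_r=0$ for the excluded rules, multiply $t_r$ by a variable $\tau$ for the $j$ included rules, and extract the coefficient of $\tau^j$. All risks are at most exponential in a polynomial, so polynomially many bits keep the numerical error below $\delta/2$.

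We now ask whether any efficient algorithm can do better.

*Theorem 3:* Fix $\eta\in[0,1)$, $L\ge1$, and $\epsilon>0$. Consider databases with binary attributes and a single conclusion, with $K$ part of the input. Unless P $=$ NP, no polynomial-time algorithm always returns at most $LK$ candidates with $G(R)\ge c\,G^*(K)$ in any of the following cases:

a) $k=1$, $\ell$ is admissible, and $c=\eta L+\epsilon$;

b) $k=1$, $\ell$ is admissible with $\ell(t)=o(t^2)$ as $|t|\to\infty$, and $c=\epsilon$;

c) $k$ is fixed, $\ell$ is quadratic, and $c=(\eta/q)^kL+\epsilon$.

The proof appears in Appendix B. Part a) with $L=1$ confirms the conjecture of [1] for every admissible loss. It also shows that the whole trade-off curve in (7) is optimal, and that no other admissible loss has a better one. Part c) shows that the power of $\eta$ in (8) is correct.

Part b) covers the logistic loss. The reason for the difference is an economy of scale. When $D$ rules of opposing signs meet on an uninformative record, the missing attributes cause a fluctuation of order $\sqrt D$. The quadratic loss charges order $D$ for this, a fixed amount per rule. The logistic loss charges only order $\sqrt D$. It thus rewards rules for making their mistakes on the same records, and finding such rules is hard.

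## VIII. Conclusion

For additive rule bases with independently missing attributes, the cost of finding the best set of rules depends on how the set is scored. Assuming P $\ne$ NP, the quadratic and exponential losses require a factor of exactly $1/\eta$ more first-order rules. For $\eta\le1/2$ and fixed $k$, the quadratic loss requires a factor of order $\eta^{-k}$. The Shannon measure admits no constant factor.

We have not treated the exponential loss for longer rules which share attributes, or attributes whose absence depends on their values. Our lower bounds use one prescribed conclusion, and we have not proved them for the special case in which every attribute must be predicted.

## Appendix

### A. Proof of the Rounding Theorem (Section V)

We need a sample of bounded size which fluctuates no more than a Poisson sample, even when the rules have weights of both signs.

*Lemma A.1:* Let $\pi_r\in[0,1]$ with $\sum_r\pi_r\le B$, a positive integer. There is a random set $S$ with $|S|\le B$ and $P(r\in S)=\pi_r$ such that, for all $t_r\ge0$ and all real $a_r$,

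$$E\prod_{r\in S}t_r\le\exp\sum_r\pi_r(t_r-1), \tag{9}$$

$$\operatorname{Var}\sum_{r\in S}a_r\le\sum_r\pi_ra_r^2 . \tag{10}$$

*Proof:* Add dummy items, to be discarded afterwards, so that $\sum\pi_r=B$. By the Schur–Horn theorem, numbers in $[0,1]$ with sum $B$ form the diagonal of an orthogonal projection of rank $B$. It can be constructed by one plane rotation per item [21]. Write it as $HH^T$, where $H$ has $B$ orthonormal columns. Choose each set $S$ of $B$ rows with probability $(\det H_S)^2$. By the Cauchy–Binet formula these probabilities sum to 1, and

$$E\prod_{r\in S}t_r=\det\big(H^T\operatorname{diag}(t)H\big). \tag{11}$$

Differentiating at $t=(1,\ldots,1)$ gives $P(r\in S)=\pi_r$. The matrix in (11) has nonnegative eigenvalues with sum $\sum\pi_rt_r$. Applying $\mu\le e^{\mu-1}$ to each eigenvalue $\mu$ gives (9).

Now put $t_r=e^{ha_r}$ in (9) and take logarithms. The two sides agree to first order in $h$, and comparison of the second-order terms gives (10). ∎

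The next lemma produces the constant $1/\eta$ for weights of any size.

*Lemma A.2:* For every real $w$ there is a real $w'$ such that

$$\frac{q}{\eta}\big(e^{-\sigma w'}-1\big)\le\psi(\sigma w)\qquad\text{for both }\sigma=\pm1 .$$

*Proof:* The case $w=0$ is trivial, and by symmetry we may take $w>0$. Let $\alpha=-\psi(w)$ and $\beta=\psi(-w)$. Then $0<\alpha\le\beta$ by convexity. Define $w'$ by $e^{w'}=1+\kappa\beta$, which gives equality for $\sigma=-1$. For $\sigma=+1$ we need $\beta/(1+\kappa\beta)\ge\alpha$, that is, $1/\alpha-1/\beta\ge\kappa$.

Since $1-e^{-\alpha}=q(1-e^{-w})$ and $e^\beta-1=q(e^w-1)$, we have

$$\frac1{1-e^{-\alpha}}-\frac1{e^\beta-1}=\frac1q,\qquad\text{and so}\qquad\frac1{e^{\alpha}-1}-\frac1{e^\beta-1}=\kappa .$$

The function $1/t-1/(e^t-1)$ is decreasing for $t>0$, as its derivative is $-t^{-2}+(2\sinh(t/2))^{-2}$. Comparing its values at $\alpha$ and $\beta$ gives the required inequality. ∎

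In each of the three cases we choose $\pi$ with $\sum\pi_r\le\lambda\sum z_r$ and draw $S$ by Lemma A.1. Call a candidate *certain* if $\pi_r=1$ and *uncertain* if $0<\pi_r<1$. It suffices to bound the expected risk for each conclusion separately.

*Case i):* Take $\pi_r=\min\{1,z_r/\eta\}$ and $w'_r=m_r/\pi_r$, omitting candidates with $z_r=0$. Twice the risk of $S$ is

$$E\Big(\sigma-b-q\sum_{r\in S}w'_ry_r\Big)^2+q\eta\sum_{r\in S}p(y_r)(w'_r)^2 .$$

Average over $S$, applying (10) to the uncertain rules for each record. We obtain at most $E(\sigma-b-q\sum m_ry_r)^2$ plus one term for each rule. For a certain rule this term is $q\eta\,p(y_r)m_r^2$. For an uncertain rule it is

$$(q^2+q\eta)\,p(y_r)\frac{m_r^2}{\pi_r}=q\eta\,p(y_r)\frac{m_r^2}{z_r}.$$

Neither exceeds the corresponding term of $2\Psi$ in (3).

*Case ii):* Take the same $\pi_r$, and let $w_r=m_r/z_r$. For a given record, the loss averaged over the missing attributes is

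$$e^{-\sigma b}\prod_{r\in S,\ y_r=1}e^{\psi(\sigma w'_r)} .$$

For a certain rule take $w'_r=z_rw_r$. Convexity gives $\psi(\sigma w'_r)\le z_r\psi(\sigma w_r)$.

For an uncertain rule take $w'_r$ from Lemma A.2. Apply (9) with $t_r=e^{\psi(\sigma w'_r)}$ for the uncertain rules of this conclusion with $y_r=1$, and with $t_r=1$ for all others. For the former,

$$\pi_r(t_r-1)=z_r\frac q\eta\big(e^{-\sigma w'_r}-1\big)\le z_r\psi(\sigma w_r).$$

The expected loss on each record is therefore at most its term in (4).

*Case iii):* Inclusion–exclusion gives

$$f_y=\sum_{y'\supseteq y}(-1)^{|y'|-|y|}g_{y'} . \tag{12}$$

Let $Z_y=\sum_{y'\supseteq y}z_{y'}$. By the Cauchy–Schwarz inequality,

$$\|f_y\|^2\le Z_y\sum_{y'\supseteq y}\frac{\|g_{y'}\|^2}{z_{y'}} . \tag{13}$$

Take $\pi_y=\min\{1,2^{k+1}\eta^{-k}Z_y\}$ and $w'_y=w_y/\pi_y$. If $\pi_y=0$ then $w_y=0$ by (13), and we omit $y$. Each candidate has at most $2^k$ generalizations, so $\sum\pi_y\le\lambda\sum z_y$.

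For each record and each $\omega$, the sampled score has mean $s$. By (10), its expected squared error exceeds (5) by at most

$$\sum_{y\ \text{uncertain}}\frac{w_y^2\,EF_y}{\pi_y}=\sum_{y\ \text{uncertain}}\frac{q^{-|y|}\|f_y\|^2}{\pi_y}.$$

If $y$ is uncertain and $y'\supseteq y$, then $z_{y'}<1/2$ and $q^{-|y|}\le q^{-|y'|}\le\eta^{-k}\kappa^{|y'|}$. By (13), the excess is at most

$$\frac{2^k}{2^{k+1}}\sum_{y':\,z_{y'}<1/2}\kappa^{|y'|}\frac{\|g_{y'}\|^2}{z_{y'}}\ \le\ \sum_{y'}\kappa^{|y'|}\|g_{y'}\|^2\Big(\frac1{z_{y'}}-1\Big).$$

Adding (5) gives $2\Psi$, which completes the proof. ∎

### B. Proof of the Lower Bounds (Section VII)

We use the following consequence of the PCP and parallel repetition theorems [22], [23], in the regular form of [18]. An instance of *label cover* is a bipartite graph with sides $U$ and $U'$, regular on each side, together with a map $\phi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e=(u,u')$ if $\phi_e$ sends the label of $u$ to that of $u'$. For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish *yes* instances, where some labeling satisfies all edges, from *no* instances, where none satisfies more than a fraction $\gamma$.

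*The database:* Let $D$, $W$, and $C$ be positive integer constants, to be chosen later. There is a binary attribute $A_{j,u,a}$ for each *slot* $j\in\{1,\ldots,2D\}$, each $u\in U$, and each $a\in\Sigma$. One further attribute holds $\sigma$. We set $K=2D|U|$.

A *block* is a vertex $u'\in U'$ with a sequence of $2D$ edges $e_j=(u_j,u')$, repetitions allowed. In a uniformly random block each $u_j$ is uniform, and the edges are independent given $u'$. Each block contributes the following records, in which all unmentioned attributes are 0.

- For each slot $j$ there is one *signal* record. It has $\sigma=(-1)^j$ and $A_{j,u_j,a}=1$ for all $a$.
- For each $a'\in\Sigma$ there is a *group* of $2W$ records, $W$ of each sign. They have $A_{j,u_j,a}=1$ for all $j$ and $a$ with $\phi_{e_j}(a)=a'$.

If this makes $M_0$ records, we append $2CM_0$ *blank* records, half of each sign, with every $A_{j,u,a}=0$. The signs are balanced, so $\mathcal L(\emptyset)=\ell(0)$. We write $\bar G$ for $MG$ divided by the number of blocks.

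*Lemma B.1:* Let $Z=\sum_{j=1}^{2D}(-1)^j\omega_j$, for independent bits $\omega_j$ of mean $q$. In a yes instance, for every $w$,

$$\bar G^*(K)\ge 2Dq\big(\ell(0)-\ell(w)\big)-W\,E\big[\ell(wZ)+\ell(-wZ)-2\ell(0)\big]. \tag{14}$$

*Proof:* Take a satisfying labeling. For each $j$ and $u$, use the rule $A_{j,u,a}=1$, where $a$ is the label of $u$, with weight $(-1)^jw$. Use offset 0. Exactly one of these rules is true of each signal record. In each block, one rule from every slot is true of the group indexed by the label of $u'$. No rule is true of any other record. ∎

Now let $R$ be any set of at most $LK$ first-order rules. Call an attribute *chosen* if a rule of $R$ tests it, for either value. Let $\Lambda_j(u)$ be the set of $a$ for which $A_{j,u,a}$ is chosen. For a random block,

$$E\sum_j|\Lambda_j(u_j)|\le LK/|U|=2DL. \tag{15}$$

Call a block *bad* if two of the sets $\phi_{e_j}(\Lambda_j(u_j))$ intersect. Let $\nu$ be the fraction of bad blocks.

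*Lemma B.2:* In a no instance, for any lists $\Lambda_j(u)$ and any two slots, the probability that both lists have size at most $T$ and their images intersect is at most $T^2\gamma$. Hence $\nu\le 2DL/T+2D^2T^2\gamma$.

*Proof:* Let the slots be $j$ and $j'$. Label each $u$ by a random member of $\Lambda_j(u)$. Label each $u'$ by choosing a random edge $e=(u,u')$ and applying $\phi_e$ to a random member of $\Lambda_{j'}(u)$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $T^{-2}$ times the stated probability, and at most $\gamma$. The bound on $\nu$ follows from (15), Markov's inequality, and a union bound. ∎

To bound the goodness of $R$, define $\Phi(\rho)=\sup_t[\ell(0)-\ell(t)-\rho t]$. Then $\Phi(0)\le\ell(0)$ and $\Phi(1)=0$.

Given $\xi\in(0,1)$, (2) shows that $\ell(t)-\ell(0)+t\ge(1-\xi)t^2/2$ on some interval $|t|\le t_0$. By convexity it is at least $(1-\xi)t_0|t|/2$ outside that interval. Hence $\Phi(1+h)\le h^2/(2-2\xi)$ for all small $h$. For large $W$ we therefore have

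$$\Phi(1+h)\le\theta h^2/2\quad\text{whenever }|h|\le 1/(2qW), \tag{16}$$

where $\theta=\theta(W)\to1$ as $W\to\infty$.

*Lemma B.3:* If (16) holds and $C\ge2qW\ge1$, then in any instance

$$\bar G(R)\le\frac{\theta qDL}{2W}+2D\ell(0)\,\nu+\frac{\theta(2D+2W|\Sigma|)}{C}. \tag{17}$$

*Proof:* We construct a weight $\rho$, depending on the record and on $\omega$, such that $E[\rho\sigma]=0$ and $E[\rho\sigma F_r]=0$ for all $r\in R$. Since $\ell(0)-\ell(\sigma s)\le\rho\sigma s+\Phi(\rho)$, this implies $G(R)\le E\,\Phi(\rho)$.

In a bad block, put $\rho=0$ on the signal records and $\rho=1$ on the groups. The sum of $\Phi(\rho)$ over the block is at most $2D\ell(0)$.

In any other block, put $\rho=1$ on the signal records. Consider a group on which $d$ chosen attributes equal 1. If $d=0$, put $\rho=1$. Otherwise these attributes belong to a single slot $j$. Let $d_\omega$ be the number of them which are available, let $n_d=1+(d-1)q$, and put

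$$\rho=1-\frac{(-1)^j\,\sigma\,d_\omega}{2Wn_d}.$$

Then $|\rho-1|\le1/(2qW)$ and $Ed_\omega^2=dqn_d$. By (16), the sum of $E\,\Phi(\rho)$ over the group is at most $\theta qd/(4W)$. Summing over groups and using (15) gives the first term of (17).

Consider a chosen attribute $i$ in slot $j$, and the sum of $E[\rho\sigma\omega_iA_i]$ over a block where it is sometimes 1. In a bad block the sum vanishes because the groups are balanced. In any other block the signal record contributes $(-1)^jq$. The one group where $A_i=1$ contributes $-(-1)^jE[d_\omega\omega_i]/n_d=-(-1)^jq$. Thus $E[\rho\sigma\omega_iA_i]=0$.

Finally, let $Q(\omega)$ be the sum of $\rho\sigma$ over the nonblank records, so that $|Q|\le2M_0$. On the blank records put $\rho=1-\sigma Q/(2CM_0)$. Here $|\rho-1|\le1/C$, which gives the last term of (17). The sum of $\rho\sigma$ over the database is now zero for every $\omega$. Therefore $E[\rho\sigma]=0$, and also $E[\rho\sigma\omega_i(1-A_i)]=0$ for each chosen $i$. ∎

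*Parts a) and b):* We first choose $w$, $W$, and $D$ so that $c$ times the right-hand side of (14) strictly exceeds $\theta qDL/(2W)$. Note that $EZ^2=2Dq\eta$.

For a) with $\eta>0$, take $D=1$ and $w=1/(2\eta W)$. By (2), the right-hand side of (14) is $(1+o(1))\,q/(2\eta W)$ as $W\to\infty$. Since $c>\eta L$, a large $W$ suffices.

For b), and for a) with $\eta=0$, fix $w$ with $\Delta=\ell(0)-\ell(w)>0$. Choose $W$ large, with $\theta L/(2W)<\epsilon\Delta$. The subtracted term in (14) is zero if $\eta=0$. In b) it is $o(D)$, because for every $\xi>0$ the function $\ell(t)-\xi t^2$ is bounded above. For large $D$ the right-hand side of (14) is thus at least $Dq\Delta$, which suffices.

Let the excess so obtained be $3\xi_0$, and put $\nu_0=\xi_0/(2D\ell(0))$. Choose $T$ and then $\gamma$ so that Lemma B.2 gives $\nu\le\nu_0$. This fixes $\Sigma$. Choose $C\ge2qW$ so that the last term of (17) is at most $\xi_0$. The database has polynomial size.

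Run the supposed algorithm and compute $\nu$ for its output. In a no instance $\nu\le\nu_0$. In a yes instance, (14) and (17) force $\nu>\nu_0$. This decides label cover in polynomial time.

*Part c):* Take the database above with $D=1$ and form its $k$-fold product. A record is a $k$-tuple of records, each factor has its own attributes, and $\sigma$ is the product of the $k$ signs. Only this product is retained as the sign attribute. Put $K=(2|U|)^k$, and normalize $\bar G$ by the number of $k$-tuples of blocks.

In a yes instance, multiply together the $k$ scores of Lemma B.1 with $w=1$. The product uses $K$ rules of order $k$. In one factor, the sums of $E[\sigma s]$ and $Es^2$ over a block are $2q$ and $2q(1+2W\eta)$. The best multiple of the product therefore gives

$$\bar G^*(K)\ge\frac12\Big(\frac{2q}{1+2W\eta}\Big)^k. \tag{18}$$

Now let $R$ have at most $LK$ rules. Suppose $\mu$ is a function of the record such that $\sigma-\mu$ is orthogonal to the constants and to every left-hand side in $R$. Then the reduction in risk is $E[\mu s-s^2/2]\le E\mu^2/2$. We construct such a $\mu$ which, like $\sigma$, sums to zero along each factor.

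Both functions are then orthogonal to anything which ignores a factor. It is therefore enough to treat the rules with one condition in each factor. For the same reason, we may replace each condition $A=0$ in such a rule by $A=1$.

Say that such a rule *meets* a tuple of blocks if each of its attributes $A_{j,u,a}$ has $u=u_j$ in the corresponding block. On average at most $2^kL$ rules meet a tuple. Call a product of $k$ groups a *cell*. A meeting rule is true of exactly one cell, and of exactly one of the $2^k$ products of signal records. The sum of $\sigma y$ over the tuple is the product of $(-1)^j$ over the rule's slots, which we call its *sign*.

Call a tuple bad if two meeting rules of opposite sign share a cell, and let $\nu$ be the fraction of bad tuples. Define $\mu_0$ as follows.

- In a bad tuple, $\mu_0=\sigma$ on the products of signal records.
- In any other tuple, on the cell of each meeting rule, $\mu_0$ is that rule's sign divided by $(2W)^k$.
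- On all other records, $\mu_0=0$.

Then $\sigma-\mu_0$ is orthogonal to each of the rules being treated.

For each factor in turn, subtract the sum along that factor, spread evenly over its blank records. Each such operation multiplies the squared norm by at most $1+1/(2C)$ and preserves the zero sums already obtained. It changes only records on which the rules being treated are false. The result is the required $\mu$, and

$$\bar G(R)\le\frac12\Big(1+\frac1{2C}\Big)^k\Big(\frac{L}{W^k}+2^k\nu\Big). \tag{19}$$

Two rules of opposite sign on one cell use different slots in some factor, with labels having the same image. Fix the blocks in the other factors, and form lists in this factor from the rules which agree with those blocks. The list sizes are at most the number of meeting rules. In a no instance, the first assertion of Lemma B.2 therefore gives $\nu\le2^kL/T+kT^2\gamma$.

For $\nu=0$, the ratio of (19) to (18) tends to $(\eta/q)^kL$ as $W$ and $C$ grow. Choose $W$ and $C$, and then $\nu_0>0$, so that this ratio is below $c$ whenever $\nu\le\nu_0$. Choose $T$ and $\gamma$ so that no instances have $\nu\le\nu_0$. Computing $\nu$ for the algorithm's output again decides label cover, which completes the proof. ∎
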